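\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tg}{\tilde g}

\title{Lottery Tickets at the Interpolation Threshold:\\ Pruning Attains the Law of Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The strong lottery ticket hypothesis, proved by Malach et al.\ (2020), says that pruning can replace training in a random network that is sufficiently wider and deeper than its target. We show that fitting generic data needs no extra layer and only a constant factor in width. A random two-layer ReLU network with $O(m)$ weights can be pruned in polynomial time to fit $m$ random points, where $m$ is polynomial in the dimension. At every larger width $k\le m$, the subnetwork also has the optimal Lipschitz constant $O(\sqrt{m/k})$. As a consequence, we prove the upper-bound conjecture of Bubeck, Li and Nagaraj (2021) for networks with free weights, at all widths that exceed the interpolation threshold by a polylogarithmic factor.
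\end{abstract}

\section{Introduction}

Frankle and Carbin \cite{FC} observed that a randomly initialized network has sparse subnetworks that train as well as the whole. Later experiments found subnetworks that perform well before any weight is updated \cite{Zhou,Ram}. Malach, Yehudai, Shalev-Shwartz and Shamir \cite{MYSS} gave the first explanation. They proved that any bounded target network is approximated by a subnetwork of a random network that is twice as deep and polynomially wider. They also proved that a random two-layer network of width $\mathrm{poly}(m)$ can be pruned to fit $m$ non-degenerate examples. They asked how far these polynomials can be reduced, and whether there are pruning algorithms with guarantees under assumptions on the distribution.

These results compare pruning a large network with training a small one. The experiments suggest something stronger, that pruning competes with training \emph{on the same architecture}. Fitting a generic sample is a setting where this can be tested sharply, because the limits of training are known. For $m$ random points in dimension $d$, a two-layer network needs about $m/d$ neurons to fit the labels. With $k$ neurons and polynomially bounded weights, its Lipschitz constant is at least of order $\sqrt{m/k}$, up to logarithms. This second limit is the \emph{law of robustness} \cite{BLN,BS}.

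We prove that pruning reaches both limits. For every width $k$ between a constant multiple of $m/d$ and $m$, a random two-layer network has a subnetwork that fits every example to a prescribed accuracy and has Lipschitz constant $O(\sqrt{m/k})$. It is found in polynomial time by a local procedure that removes or restores one weight at a time. The existence of two-layer networks with this trade-off was conjectured in \cite{BLN}, and as far as we know it was open even when all weights can be chosen freely.

Our proof uses no target network. It rests on an equivalence between two experiments. In the first, the data are drawn and the algorithm chooses a mask. In the second, the mask is chosen by fair coin flips, and the data are then drawn from regions where the pruned network takes the desired values. We show that the two experiments have almost the same distribution. The basic form of our algorithm therefore returns a network that is distributed like a \emph{randomly pruned} one, and inherits its smoothness.

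\subsection{Related Work}

\paragraph{Strong Lottery Tickets}
The width overhead in \cite{MYSS} was reduced to a logarithmic factor \cite{Pensia,Orseau}, and the depth overhead to one layer \cite{Burk}. Recent work treats quantized weights \cite{KN} and separates neuron pruning from weight pruning \cite{Ferre}. Applying the approximation theorems to a memorizing target gives a subnetwork that fits the data. That route costs additional layers and logarithmic factors, and it does not supply a robust target. Practical methods for finding masks are developed in \cite{Zhou,Ram,Double}.

\paragraph{Memorization}
With free weights, $O(m/d)$ neurons interpolate $m$ points in general position \cite{Baum,BELM}. The guarantees of \cite{Dan,MZ} for gradient descent and for neural tangent models require $m\,\mathrm{polylog}(m)$ weights. We need $O(m)$ weights and change each by a single bit. Bubeck et al.\ \cite{BELM} use high-degree Hermite polynomials to correlate a neuron with the labels, and our test function plays a similar role. Our last step, which corrects fewer and fewer examples using fresh coordinates, adapts the scheme of Kim and Roche for the binary perceptron \cite{KR}.

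\paragraph{The Law of Robustness}
Bubeck, Li and Nagaraj \cite{BLN} conjectured that $\sqrt{m/k}$ is both a lower bound and attainable. Their general construction has Lipschitz constant $O(m\log d/k)$, and they reach the conjectured order in some extreme regimes. Bubeck and Sellke \cite{BS} proved the lower bound for polynomially bounded weights, up to logarithms. Bombari et al.\ \cite{BKM} match it with neural tangent models for the sensitivity at a random test point, whereas we bound the gradient everywhere. Kumar, Luo and Sellke \cite{KLS} show that the information in a data-dependent mask enters the lower bound as a parameter count. Our result shows that this information alone attains the bound.

\paragraph{Planted Models}
Comparing a random instance with a planted one is a standard method for constraint satisfaction problems and perceptrons \cite{ACO,KZ,ALS}. Hiding a direction by matching low Gaussian moments comes from \cite{DKS}. Here $k$ directions must be hidden at once, possibly with $k\gg d$. We handle this using second-order concentration, in the spirit of \cite{AW,GS}. The running time relies on a mixing theorem of Anari et al.\ \cite{AJKPV}.

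\subsection{Notations}
We write $\sigma(z)=\max\{z,0\}$, $\Sph$ for the unit sphere, and $\odot$ for the coordinate-wise product. The Euclidean and operator norms are denoted by $\norm{\cdot}$, total variation distance by $\TV$, and the Lipschitz constant on all of $\R^d$ by $\Lip$. An integer $p$ bounds the sample size through $m\le d^p$. Positive constants $c,C$ may change between lines and depend only on $p$, and $d$ is always sufficiently large in terms of $p$. We use standard subgaussian, Bernstein, net and random matrix estimates as in \cite{Ver}. Running times count real arithmetic operations, random draws and evaluations of sine and cosine.

\section{Fitting Data by Pruning Weights}\label{sec:main}

A \textbf{random network} of width $k$ is $g(x)=\sum_{j=1}^k u_j\sigma(\inner{w_j,x})$, where all $u_j$ and all coordinates of $w_j\in\R^d$ are independent and uniform on $[-1,1]$. A \textbf{weight-subnetwork} is a function
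\[
\tg(x)=\sum_{j=1}^k u_j\,\sigma(\inner{w_j\odot b_j,x}),\qquad b_1,\dots,b_k\in\{0,1\}^d .
\]
We write $N=kd$ for the number of mask bits. The data are always independent of the weights. As in the two-layer results of \cite{MYSS}, the output is multiplied by a positive scalar.

\begin{theorem}\label{thm:main}
For every integer $p\ge2$ there is a constant $C$ with the following property. Let $\epsilon,\delta\in[d^{-1/3},1)$, let $d\log^2d\le m\le d^p$, and let $g$ be a random network whose width satisfies
\[
\frac{C\log(2/\delta)}{\epsilon^2}\cdot\frac md\;\le\;k\;\le\;m .
\]
Fix $y\in[-1,1]^m$ and draw $x_1,\dots,x_m$ independently and uniformly from $\Sph$. Then a randomized algorithm running in time $O(kmd^2)$ finds, with probability at least $1-\delta$, a weight-subnetwork $\tg$ such that
\[
\max_{i\le m}|\alpha\tg(x_i)-y_i|\le\epsilon
\qquad\text{and}\qquad
\Lip(\alpha\tg)\le C\sqrt{m/k}.
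\]
The scalar $\alpha=\Theta(\sqrt{m/d}/k)$ depends only on $p,d,k,m$.
\end{theorem}

\begin{remark}
If $N=\Theta(m)$ then $\alpha=\Theta(k^{-1/2})$, which is the usual initialization scale of an output layer. If $k>m$, one can discard all but $m$ neurons and get a Lipschitz constant of $O(1)$. The labels here are fixed before the inputs are drawn. Labels that depend on the inputs are treated in Section~\ref{sec:all}.
\end{remark}

The proof is in Appendix~\ref{app:main}, and we outline it here. Rescale the inputs to be standard Gaussian. A randomly pruned network then has typical values and Lipschitz constant $O(\sqrt N)$. Section~\ref{sec:equiv} gives a pruning step that keeps this Lipschitz bound and moves the vector of outputs to any sufficiently spread target of Euclidean norm at most $cN$. The step leaves a subgaussian error of size $\sqrt N$ at each example. Taking the target $My$ with $M\approx N/\sqrt m$ gives relative error $\sqrt{m/N}$.

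When $N/m$ is a large constant, a small fraction of the examples still have large errors. We make those errors the target of a second step, which uses half as many neurons and half as many coordinates, all of them new. Each further step has fewer errors to correct and disturbs the other examples less. After $O(\log\log d)$ steps no large error remains.

\subsection{Optimality and the Law of Robustness}

\paragraph{Both Bounds are Tight}
The following converse combines counting with the argument of \cite{BS} for finite classes.

\begin{proposition}\label{prop:lower}
Fix any weights. Draw $x_i$ uniformly from $\Sph$ and $y_i$ uniformly from $\{\pm1\}$, all independently.
\begin{enumerate}
\item The probability that some weight-subnetwork has $y_i\tg(x_i)>0$ for all $i$ is at most $2^{N-m}$.
\item With probability at least $1-e^{-N}-2e^{-cm}$, every $\tg$ and $\alpha$ with $\frac1m\sum_i(\alpha\tg(x_i)-y_i)^2\le\frac14$ satisfy $\Lip(\alpha\tg)\ge c\sqrt{m/k}$.
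\end{enumerate}
\end{proposition}

In the range of Theorem~\ref{thm:main}, weight pruning therefore memorizes $\Theta(kd)$ random labels. Pruning whole neurons gives only $2^k$ subnetworks and memorizes $O(k)$ labels.

\paragraph{Exact Interpolation with Free Weights}
Conjecture~2 of \cite{BLN} asserts that $m\le\mathrm{poly}(d)$ generic points can be interpolated exactly by $k$ neurons with Lipschitz constant $O(\sqrt{m/k})$, whenever $m/d\lesssim k\lesssim m$. Iterating Theorem~\ref{thm:main} proves this for the ReLU activation in the following range.

\begin{corollary}\label{cor:bln}
Let $d\log^2d\le m\le d^p$ and $C(m/d)\log^5d\le k\le m$. Fix $y\in[-1,1]^m$ and draw the $x_i$ independently and uniformly from $\Sph$. With probability $1-o(1)$ there is a two-layer ReLU network $f$, with biases and at most $k$ neurons, such that $f(x_i)=y_i$ for all $i$ and $\Lip(f)\le C\sqrt{m/k}$.
\end{corollary}

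\section{Equivalence Between Winning Tickets and Random Masks}\label{sec:equiv}

We now describe the basic pruning step, for inputs $x_i\sim\mathcal N(0,I_d)$. We encode a mask $b$ by the signs $s=2b-1$, and put
\[
\theta(w,s)=\frac{w\odot s}{\norm w}.
\]
The step uses a fixed finite trigonometric sum $\phi:\R\to[-1,1]$, constructed in Lemma~\ref{lem:phi}. With $q=200p$ and independent standard Gaussians $\xi,\xi'$, it satisfies
\begin{equation}\label{eq:phi}
\E[\phi(\xi)\xi^n]=0\quad(0\le n<q),\qquad
\gamma:=\frac{\E[\sigma(\xi+\xi')\phi(\xi)]}{3\sqrt{12}}>0 .
\end{equation}
Thus $\phi$ correlates with a pruned neuron but with no polynomial of low degree.

Let $c_0\le1/2$ be a sufficiently small absolute constant and let $c_1=\gamma c_0$. A target $t\in\R^m$ is \textbf{admissible} if
\[
\norm t\le c_1N\qquad\text{and}\qquad\norm t_\infty\le c_1\sqrt{N\min\{k,d\}} .
\]
Given such a target, set $r=t/(\gamma k\sqrt d)$. The \textbf{pruning step} treats the neurons independently. For neuron $j$ it considers the distribution
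\[
\pi_j(s)\;\propto\;\prod_{i=1}^m\Big(1+r_iu_j\,\phi(\inner{\theta(w_j,s),x_i})\Big),\qquad s\in\{\pm1\}^d ,
\]
and runs $Cd^2$ steps of Glauber dynamics from an arbitrary mask. That is, it repeatedly picks a random weight and resamples its mask bit from $\pi_j$ given the other bits. Each update takes time $O(m)$.

\begin{definition}
In the \textbf{planted model}, the weights are drawn as usual and $s_1,\dots,s_k$ are independent and uniform. The inputs are then drawn independently, where the density of $x_i$ with respect to $\mathcal N(0,I_d)$ is proportional to
$\prod_{j=1}^k\big(1+r_iu_j\,\phi(\inner{\theta(w_j,s_j),x})\big)$.
\end{definition}

\begin{theorem}\label{thm:equiv}
For every integer $p\ge1$ there is a constant $C_1$ with the following property. Let $k,m\le d^p$, fix an admissible $t$, and run the pruning step on independent standard Gaussian inputs and a random network.
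\begin{enumerate}
\item The joint law of the inputs, weights and masks is within total variation $4d^{-3}$ of the planted model.
\item There is an event $\mathcal E$ of probability at least $1-d^{-2}$ on which $\Lip(\tg)\le C_1\sqrt N$, and such that for every $i$,
\[
\E\Big[\one_{\mathcal E}\exp\Big(\frac{(\tg(x_i)-t_i)^2}{C_1N}\Big)\Big]\le2 .
\]
\end{enumerate}
\end{theorem}

If $k,d\le m$, the target $t=c_1Ny/\sqrt m$ is admissible for all $y\in[-1,1]^m$. By a union bound, a single step then fits every label, after rescaling, to accuracy $O(\sqrt{m\log d/N})$ with high probability. Yet an observer who sees the weights, the labels and the mask, but not the inputs, can distinguish this mask from fair coin flips only with vanishing advantage.

The proof is in Appendix~\ref{app:equiv}. Its starting point is that the product
\[
\prod_{i,j}\big(1+r_iu_j\,\phi(\inner{\theta(w_j,s_j),x_i})\big)
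\]
gives the ideal pruning step when normalized neuron by neuron, and the planted model when normalized example by example. It suffices to show that all these normalizing constants are close to $1$ under one and the same law. For this we plant the neurons one at a time, and show that each barely changes the law of the data.

The change is controlled by an exponential moment of a correlation between two masks of the new neuron. The vanishing moments of $\phi$ make this correlation polynomially small on average. That alone is not enough, since the exponent can be of order $d$. However, its Hessian as a function of the masks is bounded in terms of just $O(d^2)$ moments of the planted data. Those moments can be controlled by Chebyshev's inequality, and second-order concentration then gives the exponential moment.

\subsection{Fitting All Labelings of a Sample}\label{sec:all}

The Lipschitz bound lets us apply Gaussian concentration to the inputs. This gives an existence result for labels that depend arbitrarily on the inputs and the weights, with error measured in mean square. It is proved in Appendix~\ref{app:all}.

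\begin{theorem}\label{thm:all}
Fix $p$ and $\epsilon,\delta\in(0,1)$. There is $C'=C'(p,\epsilon,\delta)$ such that the following holds if $C'\le d\le m\le d^p$ and $C'm/d\le k\le m$. With probability at least $1-\delta$ over a random network and independent uniform $x_i\in\Sph$, for \emph{every} $y\in[-1,1]^m$ there is a weight-subnetwork with
\[
\frac1m\sum_{i=1}^m(\alpha\tg(x_i)-y_i)^2\le\epsilon^2
\qquad\text{and}\qquad\Lip(\alpha\tg)\le C\sqrt{m/k},
\]
where $\alpha=\sqrt{m/d}/(c_1k)$.
\end{theorem}

\section{Discussion/Future Work}

For fitting generic data with two layers, choosing one bit per random weight gives the same size and robustness as choosing the weights, up to the logarithmic factors in the known lower bounds for training. Moreover, the bits can be found efficiently.

Our results concern the training sample and make no claim about generalization. The constants deteriorate with $p$, and the algorithm is not tuned for practice. The proof uses the Gaussian structure of the inputs, and it would be interesting to replace this by an isoperimetric assumption as in \cite{BS}. Exact interpolation outside the range of Corollary~\ref{cor:bln} is not settled here. Other open directions are the optimal constant in $N=\Theta(m)$, and an analogue of Theorem~\ref{thm:equiv} for the inner layers of a deep network.

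\begin{thebibliography}{99}\small
\bibitem{ALS} E. Abbe, S. Li, A. Sly. Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron. FOCS, 2021.
\bibitem{ACO} D. Achlioptas, A. Coja-Oghlan. Algorithmic barriers from phase transitions. FOCS, 2008.
\bibitem{AW} R. Adamczak, P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. Probab. Theory Related Fields, 2015.
\bibitem{AJKPV} N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. SODA, 2024.
\bibitem{Baum} E. Baum. On the capabilities of multilayer perceptrons. J. Complexity, 1988.
\bibitem{BKM} S. Bombari, S. Kiyani, M. Mondelli. Beyond the universal law of robustness: sharper laws for random features and neural tangent kernels. ICML, 2023.
\bibitem{BBLM} S. Boucheron, O. Bousquet, G. Lugosi, P. Massart. Moment inequalities for functions of independent random variables. Ann. Probab., 2005.
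\bibitem{BELM} S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. NeurIPS, 2020.
\bibitem{BLN} S. Bubeck, Y. Li, D. Nagaraj. A law of robustness for two-layers neural networks. COLT, 2021.
\bibitem{BS} S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. J. ACM, 2023.
\bibitem{Burk} R. Burkholz. Most activation functions can win the lottery without excessive depth. NeurIPS, 2022.
\bibitem{Double} B. Christopherson, J. Baretz, D. Colgrove, S. Dandan. Double-scoring: reliable extraction of strong lottery tickets. arXiv:2607.20555, 2026.
\bibitem{Dan} A. Daniely. Memorizing Gaussians with no over-parameterization via gradient descent on neural networks. arXiv preprint, 2020.
\bibitem{DKS} I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
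\bibitem{Ferre} D. Ferre', F. Giroire, F. Mallmann-Trenn, E. Natale. Structured vs.\ unstructured pruning: an exponential gap. arXiv:2603.02234, 2026.
\bibitem{FC} J. Frankle, M. Carbin. The lottery ticket hypothesis: finding sparse, trainable neural networks. ICLR, 2019.
\bibitem{Geu} P. Geuchen et al. Upper and lower bounds for the Lipschitz constant of random neural networks. arXiv preprint, 2023.
\bibitem{GS} F. G\"otze, H. Sambale. Second order concentration via logarithmic Sobolev inequalities. Bernoulli, 2020.
\bibitem{Hau} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. J. Combin. Theory A, 1995.
\bibitem{KR} J. H. Kim, J. Roche. Covering cubes by random half cubes, with applications to binary neural networks. J. Comput. System Sci., 1998.
\bibitem{KZ} F. Krzakala, L. Zdeborov\'a. Hiding quiet solutions in random constraint satisfaction problems. Phys. Rev. Lett., 2009.
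\bibitem{KN} A. Kumar, E. Natale. A unified framework for quantized and continuous strong lottery tickets. arXiv:2607.03860, 2026.
\bibitem{KLS} T. Kumar, K. Luo, M. Sellke. No free prune: information-theoretic barriers to pruning at initialization. arXiv:2402.01089, 2024.
\bibitem{MYSS} E. Malach, G. Yehudai, S. Shalev-Shwartz, O. Shamir. Proving the lottery ticket hypothesis: pruning is all you need. ICML, 2020.
\bibitem{MZ} A. Montanari, Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. Ann. Statist., 2022.
\bibitem{Orseau} L. Orseau, M. Hutter, O. Rivasplata. Logarithmic pruning is all you need. NeurIPS, 2020.
\bibitem{Pensia} A. Pensia, S. Rajput, A. Nagle, H. Vishwakarma, D. Papailiopoulos. Optimal lottery tickets via SubsetSum: logarithmic over-parameterization is sufficient. NeurIPS, 2020.
\bibitem{Pis} G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.
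\bibitem{Ram} V. Ramanujan, M. Wortsman, A. Kembhavi, A. Farhadi, M. Rastegari. What's hidden in a randomly weighted neural network? CVPR, 2020.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Zhou} H. Zhou, J. Lan, R. Liu, J. Yosinski. Deconstructing lottery tickets: zeros, signs, and the supermask. NeurIPS, 2019.
\end{thebibliography}

\appendix

\section{Proofs of Section \ref{sec:main}}\label{app:main}

This appendix uses Theorem~\ref{thm:equiv}, whose proof in Appendix~\ref{app:equiv} is independent of it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw independent radii $R_i$ distributed as the norm of a standard Gaussian vector in $\R^d$. Then the points $\hat x_i=R_ix_i$ are independent standard Gaussians.

Let $T=\lceil\log_2\log d\rceil$. For $\ell\le T$ choose disjoint sets of $k_\ell=\lfloor2^{-\ell}k\rfloor$ neurons and disjoint sets of $d_\ell=\lfloor2^{-\ell}d\rfloor$ coordinates. Block $\ell$ consists of the weights joining the $\ell$-th set of coordinates to the $\ell$-th set of neurons. Prune all first-layer weights outside the blocks. Writing $C$ for the constant in the theorem, we have $k\ge\frac C2\log^2d$. Hence $N_\ell=k_\ell d_\ell$ satisfies
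\begin{equation}\label{eq:blocks}
\tfrac12 4^{-\ell}N\le N_\ell\le4^{-\ell}N,\qquad\min\{k_\ell,d_\ell\}\ge\tfrac C8\log d .
\end{equation}
Since $m,k_\ell\le d_\ell^{2p}$, Theorem~\ref{thm:equiv} applies to each block with exponent $2p$. Let $c_1,C_1$ be its constants, and set
\[
M=\frac{c_1N}{8\sqrt m},\qquad\tau_\ell=\frac{\epsilon M}{5}2^{-\ell/2},\qquad\lambda=\frac{\epsilon^2c_1^2N}{1600\,C_1m}.
\]
Then $\sum_\ell\tau_\ell\le\epsilon M/2$ and $\tau_\ell^2\ge\lambda2^\ell C_1N_\ell$. For large $C$ we have $\lambda\ge\max\{p+2,\log(16/\delta)\}$.

Start with $t^1=My$. It is admissible for block $1$, because $N_1\ge N/8$ and $\min\{k_1,d_1\}\ge N/(3m)$. In round $\ell$, run the pruning step on block $\ell$ with target $t^\ell$, obtaining $\tg_\ell$. Put
\[
e^\ell_i=t^\ell_i-\tg_\ell(\hat x_i),\qquad t^{\ell+1}_i=e^\ell_i\,\one\{|e^\ell_i|>\tau_\ell\}.
\]
The algorithm fails if one of $t^2,\dots,t^T$ is not admissible for its block.

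Condition on the earlier rounds and suppose that $t^\ell$ is admissible. The weights and input coordinates of block $\ell$ are independent of those rounds, so Theorem~\ref{thm:equiv} provides an event $\mathcal E_\ell$. Since $ze^{-z}\le e^{-z/2}$,
\[
\E\big[\one_{\mathcal E_\ell}\norm{t^{\ell+1}}^2\big]\le2C_1mN_\ell\,e^{-\lambda2^{\ell-1}} .
\]
For $\ell<T$, Markov's inequality, \eqref{eq:blocks} and $\lambda\ge1$ show that $\mathcal E_\ell\cap\{\norm{t^{\ell+1}}>c_1N_{\ell+1}\}$ has probability at most $4^\ell e^{-\lambda2^{\ell-1}}$. Also, outside an event of probability $2d^{-2}$, on $\mathcal E_\ell$ we have
\[
\norm{e^\ell}_\infty^2\le(p+2)C_1N_\ell\log d .
\]
For $\ell<T$ and large $C$, this and \eqref{eq:blocks} give the second admissibility condition for $t^{\ell+1}$. For $\ell=T$ it gives $t^{T+1}=0$, since $\lambda2^T\ge(p+2)\log d$. The total failure probability is at most
\[
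\sum_{\ell\le T}\big(d_\ell^{-2}+2d^{-2}+(4e^{-\lambda})^\ell\big)\le d^{-1}+\delta/2 .
\]

On success, $\tg=\sum_\ell\tg_\ell$ is a weight-subnetwork of $g$ with
\[
|My_i-\tg(\hat x_i)|=\Big|\sum_{\ell\le T}(e^\ell_i-t^{\ell+1}_i)\Big|\le\frac{\epsilon M}2,\qquad
\Lip(\tg)\le C_1\sum_\ell\sqrt{N_\ell}\le C_1\sqrt N .
\]
Take $\alpha=\sqrt d/M$, so that $\Lip(\alpha\tg)\le(8C_1/c_1)\sqrt{m/k}$. By homogeneity, $\alpha\tg(x_i)=(\sqrt d/R_i)\,\tg(\hat x_i)/M$. With probability at least $1-d^{-1}$ we have $|\sqrt d/R_i-1|\le d^{-2/5}$ for all $i$. Every error is then at most $\epsilon/2+2d^{-2/5}\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
There are at most $2^N$ subnetworks, which gives the first claim. For the second, let $y'$ be $y$ with its average subtracted. Then $\norm{y'}\ge0.9\sqrt m$ with probability at least $1-2e^{-cm}$. For fixed $y$ and $\tg$, the sum $\sum_iy_i'\tg(x_i)$ has mean zero. By concentration on the sphere, its subgaussian norm is at most $C\Lip(\tg)\norm{y'}/\sqrt d$. With probability at least $1-e^{-N}$, its absolute value is therefore at most $C\Lip(\tg)\norm{y'}\sqrt k$ for all subnetworks. On the other hand, the assumed fit and Cauchy--Schwarz give
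\[
\sum_iy_i'\,\alpha\tg(x_i)\ge\norm{y'}^2-\tfrac12\sqrt m\,\norm{y'}\ge0.4\sqrt m\,\norm{y'} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bln}]
Let $T=\lceil(4p+1)\log_2d\rceil$. For $\ell\le T$ take disjoint sets of $d_\ell=\lfloor d/(4\ell^2)\rfloor$ coordinates, write $x^\ell$ for the restriction of $x$ to the $\ell$-th set, and put $k_\ell=\lfloor k/(4\ell^2)\rfloor$. The direction of $x_i^\ell$ is uniform and independent of the other coordinates. With probability $1-o(1)$ we have $\sqrt{d/d_\ell}\,\norm{x_i^\ell}=1+o(1)$ uniformly in $i$ and $\ell$.

Suppose that the residual $e$ before round $\ell$ has $\norm e_\infty\le2^{1-\ell}$, as it does for $\ell=1$. Apply Theorem~\ref{thm:main} to the directions of the $x_i^\ell$ and the labels $2^{\ell-1}e$, with a fresh network of width $k_\ell$, exponent $2p$, $\epsilon=1/4$ and $\delta=d_\ell^{-1/3}$. The width condition holds because $k\ge C(m/d)\log^5d$. Call the rescaled output $f_\ell$, and add $2^{1-\ell}\sqrt{d/d_\ell}\,f_\ell(x^\ell)$ to the network. The new residual is at most $2^{-\ell}$, and the Lipschitz constant grows by at most $C\ell^22^{-\ell}\sqrt{m/k}$. After $T$ rounds we have used at most $k/2$ neurons, the Lipschitz constant is at most $C\sqrt{m/k}$, and $\norm e_\infty\le d^{-4p-1}$.

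We remove this residual with the four-neuron gadget of \cite{BELM}. Split the sample into at most $3m/d$ groups of size at most $d/2$. For each group choose a unit vector $a$ that is orthogonal to its points and depends only on them. With probability $1-o(1)$, for every group, all points outside it have $|\inner{a,x_i}|\ge m^{-3}$, and the matrix of its own points has least singular value at least $c$. So there is $v$ with $\inner{v,x_i}=e_i$ on the group and $\beta:=\norm v\le C\sqrt d\,\norm e_\infty$. With $w=2\beta m^3a$, the function
\[
\sigma(\inner{w+v,x}+\beta)-\sigma(\inner{w,x}+\beta)-\sigma(\inner{w+v,x}-\beta)+\sigma(\inner{w,x}-\beta)
\]
equals $e_i$ on the group and vanishes at all other examples. Its Lipschitz constant is at most $10\beta m^3$. Together the gadgets use at most $12m/d\le k/2$ neurons and add $o(1)$ to the Lipschitz constant.
\end{proof}

\section{Proofs of Section \ref{sec:equiv}}\label{app:equiv}

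We begin with the test function. For a trigonometric series $h(z)=\sum_fh_fe^{\mathrm ifz}$ with real frequencies $f$, let $\norm h_*=\sum_f|h_f|(1+|f|)^4$. This norm is submultiplicative, and it bounds $|h|$, $|h'|$ and $|h''|$.

\begin{lemma}\label{lem:phi}
There is a real finite trigonometric sum $\phi$ with $\norm\phi_*=1$ that satisfies \eqref{eq:phi}. For unit vectors $\theta,\theta'$ and $x\sim\mathcal N(0,I_d)$,
\begin{equation}\label{eq:mehler}
\big|\E_x[\phi(\inner{\theta,x})\phi(\inner{\theta',x})]\big|\le|\inner{\theta,\theta'}|^q .
\end{equation}
\end{lemma}

\begin{proof}
The function $\bar\sigma(z)=\E\sigma(z+\xi')$ is positive and tends to $0$ at $-\infty$, so it is not a polynomial. By uniqueness of Fourier transforms, the functionals $h\mapsto\E[h(\xi)\xi^n]$ for $n<q$ and $h\mapsto\E[h(\xi)\bar\sigma(\xi)]$ are linearly independent on real finite trigonometric sums. We can therefore make the first $q$ vanish and the last positive, and then normalize. If $\hat\phi_n$ are the orthonormal Hermite coefficients of $\phi$, the expectation in \eqref{eq:mehler} equals $\sum_{n\ge q}\hat\phi_n^2\inner{\theta,\theta'}^n$, and $\sum_n\hat\phi_n^2\le1$.
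\end{proof}

For a function $F$ on $\{\pm1\}^n$, the symbols $\nabla F$ and $\nabla^2F$ refer to its multilinear extension. If $s^{(a)}$ is $s$ with coordinate $a$ flipped, then $F(s)-F(s^{(a)})=2s_a\partial_aF(s)$. In particular $\E\norm{\nabla F}^2\le n\,\E F^2$ for uniform $s$.

\begin{lemma}\label{lem:second}
There are absolute constants $c_*,C_*>0$ with the following property. Let $F$ be a smooth function of a standard Gaussian vector, or a function of a uniform sign vector. If $\E F^2\le1$, $\E\norm{\nabla F}^2\le1$ and $\norm{\nabla^2F}\le c_*$ everywhere, then $\E e^{|F|}\le C_*$.
\end{lemma}

\begin{proof}
For $n\ge2$ and an absolute constant $C$,
\[
\norm{(G-\E G)_+}_{L^n}\le C\sqrt n\,\norm{DG}_{L^n}.
\]
Here $DG=\norm{\nabla G}$ in the Gaussian case \cite{Pis}, and $(DG)^2=\sum_a(G(s)-G(s^{(a)}))_+^2$ on the cube \cite[Theorem 2]{BBLM}.

The function $G=\norm{\nabla F}$ has $DG\le2c_*$. This is immediate in the Gaussian case. On the cube, let $v$ be a unit vector with $G(s)=\inner{v,\nabla F(s)}$. Then $G(s)-G(s^{(a)})\le2s_a(\nabla^2F(s)v)_a$, and we sum the squares of the positive parts. Applying the moment inequality to $G$ and then to $\pm F$ gives $\norm F_{L^n}\le C\sqrt n+Cc_*n$. For small $c_*$, the series $\sum_n\norm F_{L^n}^n/n!$ is bounded by an absolute constant.
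\end{proof}

Call $w\in[-1,1]^d$ \textbf{flat} if $\norm w^2\ge d/4$. A random $w$ is flat with probability at least $1-e^{-cd}$. For flat $w$, all coordinates of $w/\norm w$ are at most $2/\sqrt d$ in absolute value. Hoeffding's inequality then gives, for every unit vector $v$,
\begin{equation}\label{eq:overlap}
\E_s|\inner{\theta(w,s),v}|^{2q}\le Cd^{-q}.
\end{equation}
The next lemma bounds Hessians with respect to the mask. For $\norm v\le1$ define
\[
\Psi_v(z)=\inner{v,z}^2+\sum_av_a^2z_a^2+\sum_a\min\{z_a^4,z_a^2\}.
\]

\begin{lemma}\label{lem:ridge}
Let $z\in\R^d$.
\begin{enumerate}
\item The function $F(s)=h(\inner{z,s})$ on $\{\pm1\}^d$ has $|v^\top\nabla^2F(s)v|\le8\norm h_*\Psi_v(z)$ for unit $v$.
\item For $F(s,s')=\phi(\inner{z,s})\phi(\inner{z,s'})$ on $\{\pm1\}^{2d}$, the corresponding bound in a unit direction $(v,v')$ is $16(\Psi_v(z)+\Psi_{v'}(z))$.
\item Let $w$ be flat and $z=w\odot x/\norm w$. If $\E xx^\top\preceq2I$ and $\E x_a^4\le4$ for all $a$, then $\E\Psi_v(z)\le80/d$. If $x$ is standard Gaussian, the subexponential norm of $d\,\Psi_v(z)$ is at most an absolute constant.
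\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta_a=s_a(1-e^{-2\mathrm is_az_a})/2$. The multilinear Hessian of $e^{\mathrm i\inner{z,s}}$ has zero diagonal and off-diagonal entries $e^{\mathrm i\inner{z,s}}\zeta_a\zeta_{a'}$. We have $|\zeta_a|\le|z_a|$ and $|\zeta_a-\mathrm iz_a|\le2\min\{z_a^2,|z_a|\}$. Its quadratic form is therefore bounded in modulus by
\[
\Big|\sum_av_a\zeta_a\Big|^2+\sum_av_a^2|\zeta_a|^2\le8\Psi_v(z).
\]
The first two claims follow by summing over frequencies, using $\Psi_v(fz)\le(1+|f|)^4\Psi_v(z)$ and $\Psi_{(v,v')}(fz,f'z)\le2\Psi_v(fz)+2\Psi_{v'}(f'z)$.

In the third claim, the three terms of $\Psi_v(z)$ have means at most $8/d$, $8/d$ and $64/d$. For Gaussian $x$, the first two have subexponential norm $O(1/d)$. The last is at most $\frac{16}d\sum_a\min\{x_a^4/d,x_a^2\}$. These summands are independent, and
\[
\E\exp\big(\tfrac14\min\{x_a^4/d,x_a^2\}\big)\le1+\tfrac1{4d}\E\big[x_a^4e^{x_a^2/4}\big]=1+O(1/d).\qedhere
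\]
\end{proof}

From now on $t$ is admissible and $k,m\le d^p$. Admissibility means that
\begin{equation}\label{eq:r}
\norm r^2\le c_0^2d,\qquad k\norm r_\infty^2\le c_0^2d,\qquad\norm r_\infty\le c_0 .
\end{equation}
A \emph{neuron} is a triple $\omega=(w,u,s)$. Under the \emph{base measure}, the neurons $\omega_1,\dots,\omega_k$ and the inputs $X=(x_1,\dots,x_m)$ are independent, with random weights, uniform signs and standard Gaussian inputs. Expectations refer to the base measure unless another law is indicated. Put $J(\omega,x)=u\,\phi(\inner{\theta(w,s),x})$. By symmetry and \eqref{eq:phi},
\[
|J|\le1,\qquad\E_\omega J(\omega,x)=0,\qquad\E_xJ(\omega,x)=0,\qquad\E\,\theta\theta^\top=I/d .
\]
For $0\le j\le k$ define
\[
L_{i,j}(x)=\prod_{l\le j}\big(1+r_iJ(\omega_l,x)\big),\qquad Y_{i,j}=\E_xL_{i,j}(x).
\]
Let $\nu_{i,j}$ be the law with density $L_{i,j}/Y_{i,j}$ with respect to $\mathcal N(0,I_d)$. We first show that a fixed test function hardly notices this change of measure.

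\begin{lemma}\label{lem:data}
For every $i,j$ and every fixed square-integrable $h$,
\[
\E_{\omega_1,\dots,\omega_j}\big(\E_x[hL_{i,j}]-\E_xh\big)^2\le\Delta\,\E_xh^2,\qquad\text{where }\Delta=Cd^{1/2-q/4}.
\]
\end{lemma}

\begin{proof}
Let $K(x,x')=\E_\omega[J(\omega,x)J(\omega,x')]=\frac13\E_\theta[\phi(\inner{\theta,x})\phi(\inner{\theta,x'})]$. Since $\E\theta\theta^\top=I/d$ and $\phi,\phi',\phi''$ are bounded by $1$, we have $\norm{\nabla^2K}\le1/d$ on $\R^{2d}$. Expand the squares using an independent copy $\theta'$, and apply \eqref{eq:mehler} and \eqref{eq:overlap}. This gives
\[
\E K^2\le\E|\inner{\theta,\theta'}|^{2q}\le Cd^{-q},\qquad
\E\norm{\nabla K}^2\le2\,\E|\inner{\theta,\theta'}|^q\le Cd^{-q/2}.
\]
Put $F=c_0^2dK$. For small $c_0$, Lemma~\ref{lem:second} applies to $6F$. Hence
\[
\E(e^{|F|}-1)^2\le\E\big[|F|e^{3|F|}\big]\le\big(C_*\E F^2\big)^{1/2}\le Cd^{1-q/2}.
\]
By independence of the neurons, the quantity in the lemma equals
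\[
\E_{x,x'}\Big[h(x)h(x')\big((1+r_i^2K(x,x'))^j-1\big)\Big].
\]
By \eqref{eq:r}, the last factor is at most $e^{|F|}-1$ in absolute value. Cauchy--Schwarz finishes the proof.
\end{proof}

Let $Q_j$ be the law in which the neurons follow the base measure and the inputs are then drawn independently with $x_i\sim\nu_{i,j}$. Thus $Q_0$ is the base measure and $Q=Q_k$ is the planted model. Let $\bar Q_j$ be the marginal of $Q_j$ on the inputs and weights, with the masks omitted. The next lemma is the main step.

\begin{lemma}\label{lem:hybrid}
For every $1\le j\le k$, $\TV(\bar Q_j,\bar Q_{j-1})\le Cd^{-p-7}$.
\end{lemma}

\begin{proof}
Condition on all the weights and on $s_1,\dots,s_{j-1}$, which have the same law under $Q_j$ and $Q_{j-1}$. Write $\nu_i=\nu_{i,j-1}$, $Y_i=Y_{i,j-1}$ and $\phi_s(x)=\phi(\inner{\theta(w_j,s),x})$, and define
\[
A_i(s,s')=\E_{\nu_i}[\phi_s\phi_{s'}],\qquad B_i(s)=\E_{\nu_i}[\phi_s].
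\]
Let $\eta=d^{-2p-15}$. Call the conditioning \emph{good} if $w_j$ is flat and, for all $i$ and $a$,
\[
\E_{\nu_i}xx^\top\preceq2I,\qquad\E_{\nu_i}x_a^4\le4,\qquad\E_{s,s'}A_i^2\le\eta^2,\qquad\E_sB_i^2\le\eta^2 .
\]

\emph{The conditioning is usually good.} Apply Lemma~\ref{lem:data} and Chebyshev's inequality, with tolerance $\eta$, to the $O(d^2)$ functions $1$, $x_ax_{a'}$ and $x_a^4$. Outside probability $Cd^2\Delta/\eta^2$, this gives $|Y_i-1|\le\eta$ and the first two conditions for a given $i$. Next, $w_j$ is independent of $L_{i,j-1}$, so the lemma also applies to $\phi_s\phi_{s'}$ and $\phi_s$. Together with \eqref{eq:mehler}, \eqref{eq:overlap} and $\E_x\phi_s=0$, it gives, for each flat $w_j$,
\[
\E_{\omega_1,\dots,\omega_{j-1}}\big[Y_i^2(\E_{s,s'}A_i^2+\E_sB_i^2)\big]\le C\Delta .
\]
By Markov's inequality and a union bound, the conditioning is good outside probability
\[
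Cmd^2\Delta/\eta^2+e^{-cd}\le Cd^{33-45p}\le Cd^{-p-7}.
\]

\emph{A good conditioning hides the new neuron.} Under $Q_{j-1}$ the inputs have conditional law $\bigotimes_i\nu_i$. Put $\rho_i=r_iu_j$. Under $Q_j$ their conditional density with respect to that law is
\[
\E_s\prod_i\frac{1+\rho_i\phi_s(x_i)}{1+\rho_iB_i(s)} .
\]
Since $|\rho_i|\le1/2$ and $|B_i|\le1$, the $\chi^2$-divergence between the two conditional laws satisfies
\begin{align*}
1+\chi^2&=\E_{s,s'}\prod_i\Big(1+\rho_i^2\,\frac{A_i(s,s')-B_i(s)B_i(s')}{(1+\rho_iB_i(s))(1+\rho_iB_i(s'))}\Big)\\
&\le\E_{s,s'}\exp\Big(4\sum_ir_i^2\big(|A_i(s,s')|+|B_i(s)|\big)\Big)
\le\max_i\E_{s,s'}\,e^{G_i},
\end{align*}
where $G_i=4c_0^2d\,(|A_i|+|B_i|)$. The last step uses \eqref{eq:r} and convexity of the exponential.

By Lemma~\ref{lem:ridge} and the moment bounds on $\nu_i$, the Hessians of $A_i$ and $B_i$ have norm at most an absolute constant times $1/d$, at every point of the cube. Their mean squares are at most $\eta^2$, and those of their gradients are at most $2d\eta^2$. For small $c_0$, Lemma~\ref{lem:second} therefore applies to $16c_0^2dA_i$ and $16c_0^2dB_i$. By Cauchy--Schwarz, $\E e^{2G_i}\le C_*$. Hence
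\[
\chi^2\le\max_i\E[G_ie^{G_i}]\le\max_i\big(C_*\E G_i^2\big)^{1/2}\le Cd\eta .
\]
The conditional total variation is at most $\sqrt{\chi^2}\le Cd^{-p-7}$. Averaging over the conditioning proves the lemma.
\end{proof}

Let $P$ be the law of the ideal pruning step, in which each $s_j$ is drawn exactly from $\pi_j$.

\begin{lemma}\label{lem:couple}
$\TV(P,Q)\le3d^{-3}$.
\end{lemma}

\begin{proof}
Let $\Lambda=\prod_{i,j}(1+r_iJ(\omega_j,x_i))$ and $Z_j=\E_{s_j}\prod_i(1+r_iJ(\omega_j,x_i))$. With respect to the base measure, $P$ has density $\Lambda/\prod_jZ_j$ and $Q$ has density $\Lambda/\prod_iY_{i,k}$.

Under $Q$ the neurons follow the base measure, so Lemma~\ref{lem:data} gives
\[
\E_Q\sum_i|Y_{i,k}-1|\le m\sqrt\Delta\le Cd^{-7}.
\]
The $Z_j$ depend only on the inputs and weights. They are identically distributed under $\bar Q_0$, and $Z_1=d\bar Q_1/d\bar Q_0$ because $Y_{i,1}=1$. Lemma~\ref{lem:hybrid} therefore gives both
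\[
\E_{\bar Q_0}\sum_j|Z_j-1|\le Cd^{-7}\qquad\text{and}\qquad\TV(\bar Q_k,\bar Q_0)\le Cd^{-7}.
\]
With $Q$-probability at least $1-Cd^{-4}$, both sums are thus at most $d^{-3}$. In that case
\[
\frac{dP}{dQ}=\frac{\prod_iY_{i,k}}{\prod_jZ_j}\ge1-2d^{-3}.
\]
The claim follows from $\TV(P,Q)=\E_Q(1-dP/dQ)_+$.
\end{proof}

Next we show that the ideal step can be implemented. We use the following result of \cite{AJKPV}. There are absolute constants $\beta,c>0$ such that, if $H:\{\pm1\}^d\to\R$ has $\norm{\nabla^2H(s)}\le\beta$ for all $s$, then Glauber dynamics for the measure proportional to $e^H$ has spectral gap at least $c/d$. By multilinearity, it makes no difference whether the Hessian bound is imposed on $\{\pm1\}^d$ or on $[-1,1]^d$.

\begin{lemma}\label{lem:mix}
The law $\tilde P$ of the pruning step satisfies $\TV(\tilde P,P)\le e^{-cd}$.
\end{lemma}

\begin{proof}
Fix $u_j$ and a flat $w_j$. Then $\pi_j\propto e^H$, where
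\[
H=\sum_iH_i,\qquad H_i(s)=h_i(\inner{z_i,s}),\qquad z_i=\frac{w_j\odot x_i}{\norm{w_j}},\qquad h_i=\log(1+r_iu_j\phi).
\]
The power series of the logarithm gives $\norm{h_i}_*\le2|r_i|$. For every $s$, the variable $\inner{z_i,s}$ is standard Gaussian. So $\E_{x_i}H_i(s)$ does not depend on $s$, and $\E_{x_i}\nabla^2H_i(s)=0$.

For fixed $s$ and unit $v$, the variables $v^\top\nabla^2H_i(s)v$ are thus independent and centered. By Lemma~\ref{lem:ridge}, their subexponential norms are $O(|r_i|/d)$. Bernstein's inequality and \eqref{eq:r} give, with an absolute constant $c$,
\[
\Pr\big(|v^\top\nabla^2H(s)v|>\beta/2\big)\le2\exp\big(-cd\min\{\beta^2/c_0^2,\ \beta/c_0\}\big).
\]
Hoeffding's inequality gives $\Pr(|H(s)-\E_XH(s)|>d)\le2e^{-d/(8c_0^2)}$.

Take a union bound over the $2^d$ masks and a $\frac14$-net of the sphere of size $9^d$. For small $c_0$, outside probability $e^{-d}$, we get $\norm{\nabla^2H}\le\beta$ everywhere and $\min_s\pi_j(s)\ge2^{-d}e^{-2d}$. The spectral gap then implies that $Cd^2$ Glauber updates reach total variation $e^{-d}$ from any start. Finally, sum over the $k\le d^p$ neurons, including the probability that $w_j$ is not flat.
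\end{proof}

The last ingredient is the smoothness of a randomly pruned network. A bound of this order for Gaussian weights appears in \cite{Geu}.

\begin{lemma}\label{lem:lip}
Under the base measure, $\Lip(\tg)\le C\sqrt{kd}$ with probability at least $1-e^{-cd}$.
\end{lemma}

\begin{proof}
The matrix $V$ with rows $v_j=w_j\odot b_j$ has independent, centered, bounded entries. Write $V_I$ for its restriction to the rows in $I$. By the standard operator norm bound and a union bound, with probability at least $1-2ke^{-d}$,
\begin{equation}\label{eq:sub}
\norm{V_I}^2\le C\big(d+|I|\log(ek/|I|)\big)\qquad\text{for all nonempty }I\subseteq[k].
\end{equation}
Fix such a $V$. The gradients of the linear pieces of $\tg$ have the form $G_S=\sum_{j\in S}u_jv_j$ with $S=\{j:\inner{v_j,x}>0\}$. These sets have VC dimension at most $d$. By \cite{Hau}, for each $n\ge1$ they have a cover of Hamming radius $2^{-n}k$ and size at most $e^{Cdn}$. Let $S_n$ be an element of this cover nearest to $S$, and put $S_0=\emptyset$. Let $n_0\ge0$ be the least integer with $2^{-n_0}k\le d$.

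For $1\le n\le n_0$, the set $I=S_n\triangle S_{n-1}$ has size at most $3\cdot2^{-n}k$, so \eqref{eq:sub} gives $\norm{V_I}^2\le Cn2^{-n}k$. Apply Hoeffding's inequality to the $u_j$, with a union bound over the pairs $(S_n,S_{n-1})$ and a net of the sphere. Outside probability $e^{-dn}$,
\[
\norm{G_{S_n}-G_{S_{n-1}}}\le C\sqrt{dn}\cdot\sqrt{n2^{-n}k}\qquad\text{for all }S.
\]
These bounds sum to at most $C\sqrt{kd}$. Finally, $S\triangle S_{n_0}$ has size at most $h=\min\{k,d\}$, so \eqref{eq:sub} gives
\[
\norm{G_S-G_{S_{n_0}}}^2\le Ch\big(d+h\log(ek/h)\big)\le Ckd .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
The first part follows from Lemmas~\ref{lem:couple} and~\ref{lem:mix}. For the second, let $\mathcal E$ be the event that
\[
d\tilde P/dQ\le2,\qquad\Lip(\tg)\le C\sqrt N,\qquad Y_{i,k}\ge\tfrac12\ \text{ and }\ \norm{x_i}\le2\sqrt d\ \text{ for all }i .
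\]
The first condition fails with $\tilde P$-probability at most $2\,\TV(\tilde P,Q)$. The next two depend only on the neurons, and are controlled under $Q$ by Lemmas~\ref{lem:lip} and~\ref{lem:data}. The inputs are Gaussian under $\tilde P$. Thus $\tilde P(\mathcal E)\ge1-Cd^{-3}\ge1-d^{-2}$.

Fix $i$. Let $Q'$ be the law under which $x$ is standard Gaussian and, given $x$, the neurons are independent with density $1+r_iJ(\cdot,x)$. This is a probability measure because $\E_\omega J=0$, and its density is $L_{i,k}(x)$. The law of the neurons and $x_i$ under $Q$ has density $L_{i,k}(x)/Y_{i,k}$. So for every nonnegative function $h$ of the neurons and $x_i$,
\begin{equation}\label{eq:dom}
\E_{\tilde P}[\one_{\mathcal E}h]\le4\,\E_{Q'}\big[\one\{\norm x\le2\sqrt d\}\,h\big].
\end{equation}

Under $Q'$ and given $x$, the value $\tg(x)$ is a sum of $k$ independent terms. Each has subgaussian norm $O(\norm x)$, since the density is at most $2$. Each has mean $r_i\Gamma(x)$, where
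\[
\Gamma(x)=\tfrac13\,\E_{w,s}\big[\sigma(\inner{w\odot b,x})\,\phi(\inner{\theta,x})\big].
\]
Write
\begin{equation}\label{eq:split}
\tg(x)-t_i=\big(\tg(x)-kr_i\Gamma(x)\big)+kr_i\big(\Gamma(x)-\gamma\sqrt d\big).
\end{equation}
On the ball $\norm x\le2\sqrt d$, the first term has subgaussian norm $O(\sqrt N)$. Also $k|r_i|\le\sqrt N$ by \eqref{eq:r}. It remains to show that $\Gamma(x)-\gamma\sqrt d$, restricted to this ball, has subgaussian norm $O(1)$.

We first compute the mean. Put $U_1=\norm{w\odot b}^2/d$ and $U_0=\norm{w\odot(1-b)}^2/d$. Given $w$ and $s$, with $\xi=\inner{\theta,x}$ and an independent standard Gaussian $\xi'$,
\[
\frac{\inner{w\odot b,x}}{\sqrt d}=\frac{U_1}{\sqrt{U_0+U_1}}\,\xi+\sqrt{\frac{U_0U_1}{U_0+U_1}}\;\xi' .
\]
Each of $U_0,U_1$ is an average of $d$ independent bounded variables with mean $1/6$. Both coefficients lie in $[0,1]$ and are smooth near $(1/6,1/6)$, so their expected distance from $1/\sqrt{12}$ is $O(d^{-1/2})$. Since $\sigma$ is Lipschitz, $\E\Gamma=\gamma\sqrt d+O(1)$.

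Next, the derivative of $\Gamma$ in a unit direction $v$ is bounded in absolute value by
\[
\E|\inner{w\odot b,v}|+\E|\inner{w\odot b,x}\inner{\theta,v}|\le1+\norm x/\sqrt d .
\]
Composing $\Gamma$ with the projection onto the ball thus gives a $3$-Lipschitz function. It changes the mean by $O(1)$, because $|\Gamma(x)|\le\norm x$ and the complement of the ball has probability at most $e^{-cd}$. Gaussian concentration now gives the required subgaussian bound.

By \eqref{eq:dom} and \eqref{eq:split}, $\E_{\tilde P}[\one_{\mathcal E}\exp((\tg(x_i)-t_i)^2/(CN))]\le8$. By Jensen's inequality, tripling $C$ replaces $8$ by $2$.
\end{proof}

\section{Proofs of Section \ref{sec:all}}\label{app:all}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
As in Appendix~\ref{app:main}, random radii reduce the claim to Gaussian inputs $X$, at the cost of a factor $1+o(1)$ in each output. We obtain root mean square error $4\epsilon$ for those inputs, which suffices after replacing $\epsilon$ by $\epsilon/5$.

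Let $M=c_1N/\sqrt m$, so that $\alpha=\sqrt d/M$ and $My$ is admissible for all $y\in[-1,1]^m$. Let $\mathcal C$ be the set of subnetworks with $\Lip(\tg)\le C_1\sqrt N$. It contains the zero function and depends only on the weights. Define
\[
\Phi_y(X)=\min_{\tg\in\mathcal C}\Big(\sum_i(\tg(x_i)-My_i)^2\Big)^{1/2}.
\]
For fixed weights, this is a $C_1\sqrt N$-Lipschitz function of $X\in\R^{md}$. By Theorem~\ref{thm:equiv} and the inequalities of Jensen and Markov, for every fixed $y$ and $\lambda>0$,
\begin{equation}\label{eq:Phi}
\Pr\big(\Phi_y^2>\lambda C_1mN\big)\le d^{-2}+2e^{-\lambda},
\end{equation}
where the probability is over the weights and the inputs.

Let $\mathcal Y$ consist of the vectors with entries in $\epsilon\mathbb Z\cap[-1,1]$ in which the number of occurrences of each nonzero value is a multiple of $\lceil\epsilon^3m\rceil$. Every $y\in[-1,1]^m$ is within distance $3\epsilon\sqrt m$ of $\mathcal Y$: round its entries, and then set at most $2\epsilon^2m$ of them to zero. We have $|\mathcal Y|\le(3/\epsilon)^m$. Up to permutations of the coordinates, $\mathcal Y$ has at most $n_\epsilon=(1+\epsilon^{-3})^{2/\epsilon}$ elements.

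Given the weights, permuting $y$ does not change the law of $\Phi_y$. By \eqref{eq:Phi} and Markov's inequality, outside a set of weights of probability $2n_\epsilon(d^{-2}+2e^{-\lambda})$, every $\Phi_y$ with $y\in\mathcal Y$ has a median of at most $\sqrt{\lambda C_1mN}$. Choose $\lambda=\lambda(\epsilon,\delta)$ and $C'$ so that this probability is at most $\delta/2$.

For the remaining weights, apply Gaussian concentration and a union bound over $\mathcal Y$. With probability at least $1-3^{-m}$ over $X$, all $y\in\mathcal Y$ satisfy
\[
\frac{\Phi_y(X)}{M\sqrt m}\le\frac{\sqrt{\lambda C_1}+2C_1\sqrt{\log(3/\epsilon)}}{c_1}\sqrt{\frac mN}\le\epsilon,
\]
where the last step holds because $N\ge C'm$ and $C'$ is large. The triangle inequality gives error $4\epsilon$ for every $y\in[-1,1]^m$. Finally, every $\tg\in\mathcal C$ has $\Lip(\alpha\tg)\le(C_1/c_1)\sqrt{m/k}$.
\end{proof}

\end{document}
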